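# Lévy–Gromov Comparison for the Minimax Risk of Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density estimation is considered on a closed Riemannian manifold of dimension $d\ge2$ whose Ricci curvature is at least that of the unit sphere. Densities are taken with respect to the normalized volume. It is proved that the minimax risk of estimating the density at a point never exceeds the corresponding risk on the sphere. This holds for every sample size and every loss function, for Hölder classes of order at most one and for a pointwise second order class defined with the Laplace operator. With squared error, equality holds only for the sphere. The proof converts the sample into spherical data, keeping the value to be estimated and losing no smoothness. For the $L_p$ errors the same inequality is obtained for the Hölder classes when $d=2$. For Sobolev classes in any fixed dimension, Pinsker's asymptotic formula for the mean integrated squared error is proved uniformly over all these manifolds. An example with $d=4$ and high smoothness shows that for Sobolev classes the finite sample inequality can fail.

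**Key words and phrases:** comparison of experiments, kernel estimator, Laplace operator, minimax risk, nonparametric density estimation, Ricci curvature, spherical data.

**AMS subject classifications:** Primary 62G07. Secondary 62H11, 62C20, 53C21.

## 1 Introduction

Directions are represented as points of the sphere $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$. Axes, rotations, subspaces and planar shapes are represented as points of other compact manifolds, which typically have positive Ricci curvature. After a change of scale such a manifold belongs to the class $\mathcal M_d$ of smooth, closed, connected $d$-dimensional Riemannian manifolds with $\mathrm{Ric}\ge d-1$. It is assumed throughout that $d\ge2$.

The volume measure of $M$, divided by its total mass, is denoted by $\sigma$. Densities and $L_p$ norms are taken with respect to $\sigma$, and $\omega_d=\mathrm{vol}(S_d)$. The observations $X_1,\dots,X_n$ are independent with density $f$.

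The kernel estimator with spherical data was studied by Hall, Watson and Cabrera (1987). Klemelä (undated) calculated its asymptotic $L_1$ and $L_2$ risks and identified the second order bias with a multiple of the Laplace operator. He also showed that the higher order bias differs from its Euclidean counterpart. This raises the question of how curvature affects the risk, and of what the spherical theory says about other sample spaces.

Density estimation on manifolds has been studied for example by Hendriks (1990), Pelletier (2005), Berenfeld and Hoffmann (2021), Bae and Polonik (2026), and Klopp and Noskov (2026). Cleanthous et al. (2020) obtained rates of convergence under volume doubling and heat kernel bounds, which cover manifolds with a lower Ricci bound. These results are asymptotic for a fixed space or hold up to constant factors. I am not aware of an earlier exact comparison of minimax risks under a curvature bound.

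In geometry the sphere is extremal in $\mathcal M_d$ for the isoperimetric problem, by the Lévy–Gromov inequality (Gromov 1999, Appendix C). This article proves a statistical counterpart.

In Section 2 the smoothness classes are defined, and it is shown how a sample from $M$ can be converted into spherical data. In Section 3 it is proved that for these classes the sphere is the least favourable member of $\mathcal M_d$ for estimation at a point, at every sample size. With squared error it is the only least favourable member. In Section 4 the integrated risk is studied. There the comparison is exact for Hölder classes on surfaces, and asymptotic, uniformly in $M$, for Sobolev classes in all dimensions. An exact comparison of integrated risks is not proved for $d\ge3$. The proofs are given in the remaining sections.

Let us fix some notation. Let $\eta\in S_d$. The angle between $\eta$ and a uniformly distributed point of $S_d$ has density and distribution function
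$$q(t)=\frac{\omega_{d-1}}{\omega_d}\sin^{d-1}t,\qquad G(t)=\int_0^tq,\qquad 0\le t\le\pi .$$
Put
$$I=q\circ G^{-1},\qquad w(t)=\int_0^t\frac{G(r)}{q(r)}\,dr=\int_0^{G(t)}\frac{v}{I(v)^2}\,dv. \tag{1}$$
Regarded as a function on $S_d\setminus\{-\eta\}$, $w$ is smooth and $\Delta w=(qw')'/q=1$. Also $w(t)\sim t^2/(2d)$ when $t\to0$, and $w(t)\to\infty$ when $t\to\pi$.

For $M\in\mathcal M_d$ define $\rho=\rho(M)$ by
$$\rho^d=G\Big(\frac{\pi+\mathrm{diam}\,M}2\Big)-G\Big(\frac{\pi-\mathrm{diam}\,M}2\Big). \tag{2}$$
By the theorems of Myers and Cheng (1975), $\mathrm{diam}\,M\le\pi$, with equality only for the sphere. Thus $\rho\le1$, and $\rho=1$ only if $M$ is isometric to $S_d$. Bérard, Besson and Gallot (1985) proved the Lévy–Gromov inequality in the form
$$\frac{\mathrm{vol}_{d-1}(\partial D)}{\mathrm{vol}(M)}\ge\frac{I(\sigma(D))}{\rho} \tag{3}$$
for all open sets $D\subset M$ with smooth boundary.

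## 2 Reduction to Spherical Data

The smoothness index $\beta$ belongs to $]0,1]\cup\{2\}$, and $Q>0$. Densities are Borel functions defined at every point.

**Definition 2.1** *Let $x\in M$. For $\beta\le1$, $\mathbf F_\beta(M,x,Q)=\mathbf F_\beta(M,Q)$ is the set of densities with*
$$|f(y)-f(z)|\le Q\,\mathrm{dist}(y,z)^\beta,\qquad y,z\in M.$$
*The set $\mathbf F_2(M,x,Q)$ consists of the densities $f$ for which, given any $\epsilon>0$, there are $U_+,U_-\in C^2(M)$ with*
$$\pm(f-f(x))\le U_\pm\ \text{ and }\ \Delta U_\pm\le Q\ \text{ on }M,\qquad U_\pm(x)\le\epsilon .$$

The class $\mathbf F_2$ bounds the Laplace operator by means of barriers at $x$, in the spirit of Calabi (1958). It contains every $C^2$ density with $|\Delta f|\le Q$, as is seen by taking $U_\pm=\pm(f-f(x))$.

It is a coordinate free version of the class of Sacks and Ylvisaker (1981), over which the Epanechnikov kernel is asymptotically optimal. Indeed, in Euclidean space the condition $|f(y)-f(x)-b'(y-x)|\le Q\|y-x\|^2/(2d)$ provides two barriers whose Laplacian is $Q$.

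The corresponding classes of rotationally symmetric densities on the sphere are the following.

**Definition 2.2** *The set $\mathbf Z_\beta(Q)$ consists of the bounded Borel functions $F:[0,\pi]\to[0,\infty[$ with $\int Fq=1$ and*
$$|F(t)-F(u)|\le Q|t-u|^\beta\quad\text{if }\beta\le1,\qquad |F(t)-F(0)|\le Qw(t)\quad\text{if }\beta=2 .$$

The next theorem is the main tool. It compares experiments by a randomization, in the sense of Blackwell (1953).

**Theorem 2.3** *Let $M\in\mathcal M_d$ and $x\in M$. There is a Markov kernel $P(y,dt)$ from $M$ to $[0,\pi]$ with the following property. If $X$ has density $f\in\mathbf F_\beta(M,x,Q)$ and $\Theta$ is drawn from $P(X,\cdot)$, then $\Theta$ has Lebesgue density $Fq$, where*
$$F\in\mathbf Z_\beta(\rho^\beta Q),\qquad F(0)=f(x).$$
*One kernel serves for all $\beta\le1$ and another for $\beta=2$. They do not depend on $f$ or $Q$.*

The proof of Theorem 2.3 is given in Section 5. For $\beta\le1$, $\Theta$ is a quantile transform of the distance from $x$, made separately on each geodesic ray. For $\beta=2$, averages over geodesic spheres are not suitable, because on a general manifold they are not controlled by the Laplace operator. Instead, $\sigma$ is decomposed into measures which satisfy the mean value inequality of the sphere.

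The case $\beta=2$ uses only (3). Thus it holds on any closed connected manifold, with any number $\rho$ for which (3) is true.

## 3 The Risk at a Point

Let $\ell:\mathbf R^2\to[0,\infty]$ be a Borel loss function. Define
$$R_n(M,x,\beta,Q)=\inf_T\ \sup_{f\in\mathbf F_\beta(M,x,Q)}\mathrm E_f\,\ell(T,f(x)).$$
Here and later the infimum is over all estimators, randomized ones included. For a loss which is convex in the estimate, randomization makes no difference.

**Theorem 3.1** *Let $M\in\mathcal M_d$, $x\in M$, $n\ge1$, $Q>0$ and $\beta\in\,]0,1]\cup\{2\}$.*

(i) *For every loss function,*
$$R_n(M,x,\beta,Q)\le R_n(S_d,\eta,\beta,\rho^\beta Q)\le R_n(S_d,\eta,\beta,Q).$$

(ii) *With squared error, $R_n(M,x,\beta,Q)=R_n(S_d,\eta,\beta,Q)$ if and only if $M$ is isometric to $S_d$.*

The proof of Theorem 3.1 is given in Section 6. No bound on the injectivity radius, the sectional curvature or the volume is needed. Since the kernel in Theorem 2.3 does not depend on $Q$ or on $\beta\le1$, confidence intervals and adaptive estimators for spherical data are also transferred to $M$ with their guarantees.

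For $\beta=2$ the class of Definition 2.1 is used on both sides of the inequality. The inequality with the smaller class $\{|\Delta f|\le Q\}$ on both sides is not claimed.

For fixed $M$, the leading term of the usual asymptotic risk depends on $M$ through its volume, and $\mathrm{vol}(M)\le\omega_d$ by Bishop's inequality. This does not account for Theorem 3.1. At a fixed sample size, small volume gives no improvement at all.

**Proposition 3.2** *Let $\beta\le1$ and let the loss be squared error. For all $n\ge1$, $Q>0$ and $V>0$,*
$$\sup\{R_n(M,x,\beta,Q):M\in\mathcal M_d,\ \mathrm{vol}(M)\le V,\ x\in M\}=R_n(S_d,\eta,\beta,Q).$$

Theorem 2.3 also transfers the kernel estimator.

**Corollary 3.3** *Let $k\ge0$ be a bounded Borel function with compact support in $[0,\pi[$ and $\int kq=1$. For every $M\in\mathcal M_d$ there is $K:M\times M\to[0,\infty[$ such that $\hat f_n(x)=n^{-1}\sum_iK(x,X_i)$ satisfies*
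$$\mathrm E\|\hat f_n-f\|_2^2\le Q^2\Big(\int kwq\Big)^2+\frac1n\int k^2(1+Qw)q \tag{4}$$
*for all $n$, all $Q$ and all $C^2$ densities with $|\Delta f|\le Q$.*

The proofs of Proposition 3.2 and Corollary 3.3 are given in Section 6.

Let $k(t)$ be proportional to $L(\kappa t)$, where $L\ge0$ is bounded and compactly supported, and put $\alpha_i(L)=\int_0^\infty t^{i+d-1}L(t)\,dt$. When $\kappa\to\infty$, the two terms of (4) are asymptotic to
$$\kappa^{-4}\frac{\alpha_2(L)^2}{\alpha_0(L)^2}\Big(\frac Q{2d}\Big)^2\qquad\text{and}\qquad\frac{\kappa^d}n\,\frac{\omega_d\,\alpha_0(L^2)}{\omega_{d-1}\alpha_0(L)^2}.$$
This is the second order formula of Klemelä (undated) in the present normalization, with $\|\Delta f\|_\infty$ in place of $\|\Delta f\|_2$.

## 4 The Integrated Risk

Let $\beta\le1$ and $1\le p\le\infty$, and let $\Phi:[0,\infty[\to[0,\infty[$ be nondecreasing. Define
$$J_n(M,\beta,Q)=\inf_{\hat f}\ \sup_{f\in\mathbf F_\beta(M,Q)}\mathrm E_f\,\Phi(\|\hat f-f\|_p).$$
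The mean integrated absolute error and the mean integrated squared error are special cases.

**Theorem 4.1** *Let $M\in\mathcal M_2$ and $0<\beta\le1$. Then $J_n(M,\beta,Q)\le J_n(S_2,\beta,Q)$ for all $n$, $Q$, $p$ and $\Phi$.*

The proof uses a measure preserving contraction from $S_2$ onto $M$. The existence of such maps was conjectured by Milman (2018). The idea of obtaining them from the inverse mean curvature flow is not mine. As far as I recall, it is due to preprints of 2026 by S. Aryan and by B.-X. Han and Z.-N. Zhu. The short deduction from published theorems is included in Section 7.

Let now $d\ge2$ be arbitrary. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with eigenfunctions $\varphi_k$ orthonormal in $L_2(\sigma)$. For $s>0$, let $\mathbf W_s(M,Q)$ be the set of densities $f=1+\sum_{k\ge1}\theta_k\varphi_k$ with $\sum\lambda_k^s\theta_k^2\le Q^2$. For $s=2$ the condition is $\|\Delta f\|_2\le Q$. Define
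$$\mathrm{MISE}_n(M,s,Q)=\inf_{\hat f}\ \sup_{f\in\mathbf W_s(M,Q)}\mathrm E_f\|\hat f-f\|_2^2 .$$

A uniform form of the local Weyl law is needed. Put
$$N(x,\lambda)=\sum_{\lambda_k\le\lambda}\varphi_k(x)^2,\qquad c_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)},$$
and let $p_t$ be the heat kernel with respect to $\sigma$.

**Lemma 4.2** (i) *There is $C$, depending only on $d$, such that $p_t(x,y)\le Ct^{-d/2}$ and $N(x,\lambda)\le C\lambda^{d/2}$ for all $M\in\mathcal M_d$, $x,y\in M$, $t\le1$ and $\lambda\ge1$.*

(ii) *When $\lambda\to\infty$,*
$$\sup_{M\in\mathcal M_d}\big\|\lambda^{-d/2}N(\cdot,\lambda)-c_d\,\mathrm{vol}(M)\big\|_2\to0 .$$

Weyl's law on a fixed singular space with a lower Ricci bound was studied by Ambrosio, Honda and Tewodrose (2018) and Zhang and Zhu (2019). Lemma 4.2 is a closely related compactness statement.

**Theorem 4.3** *Let $d\ge2$, $s>0$ and $Q>0$ be fixed. Put $a=2s/(2s+d)$ and*
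$$C^*=\Big(\frac{s\,c_d}{s+d}\Big)^{a}\Big(\frac{(2s+d)Q^2}{d}\Big)^{1-a}.$$
*Then*
$$\lim_{n\to\infty}\ \sup_{M\in\mathcal M_d}\big|n^a\,\mathrm{MISE}_n(M,s,Q)-C^*\mathrm{vol}(M)^a\big|=0 .$$
*In particular,*
$$\lim_{n\to\infty}\ \sup_{M\in\mathcal M_d}\frac{\mathrm{MISE}_n(M,s,Q)}{\mathrm{MISE}_n(S_d,s,Q)}=1 .$$

For a fixed space, results of this type go back to Pinsker (1980) and Efroimovich and Pinsker (1982). For white noise on the sphere, see Klemelä (1999). In Theorem 4.3 the manifold may depend on $n$, develop singularities and collapse.

For Sobolev classes the inequality does not hold for all sample sizes and radii.

**Proposition 4.4** *Let $M\in\mathcal M_4$ be the product of two 2-spheres of radius $3^{-1/2}$. Let $s\ge15$ and $Q_n^2=10^s/(2n)$. Then $\mathrm{MISE}_n(M,s,Q_n)>\mathrm{MISE}_n(S_4,s,Q_n)$ for all large $n$.*

The proofs of the results of this section are given in Section 7.

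## 5 The Proofs for Section 2

The first lemma is the one dimensional comparison which underlies (3).

**Lemma 5.1** *Let $A$ be a positive $C^2$ probability density on $]0,b[$, where $b\le\mathrm{diam}\,M$, and let $H$ be its distribution function. If $h=A^{1/(d-1)}$ satisfies $h''+h\le0$, then $H^{-1}\circ G$ is Lipschitz on $[0,\pi]$ with constant $\rho$.*

**Proof.** Fix $r\in\,]0,b[$ and put $m=H(r)$. The derivative of $H^{-1}\circ G$ at $G^{-1}(m)$ is $I(m)/A(r)$. Thus it has to be shown that $A(r)\ge I(m)/\rho$.

Choose $c>0$ and $t_0\in\,]0,\pi[$ so that $h(r)=c\sin t_0$ and $h'(r)=c\cos t_0$. Since $b\le\pi$, for $u\in\,]0,b[$,
$$h(u)-c\sin(u-r+t_0)=\int_r^u\sin(u-v)\,(h''+h)(v)\,dv\le0 .$$
Because $h>0$, the interval $J=\,]t_0-r,t_0-r+b[$ is contained in $]0,\pi[$. Put $p=\int_Jq$. The density $q$ is symmetric and unimodal, so that $p\le\rho^d$ by (2).

Let $\tilde q=q/p$ on $J$, with distribution function $\tilde G$. Integrating the bound $A(u)\le A(r)\tilde q(u-r+t_0)/\tilde q(t_0)$ on each side of $r$ gives
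$$m\le A(r)\frac{\tilde G(t_0)}{\tilde q(t_0)},\qquad 1-m\le A(r)\frac{1-\tilde G(t_0)}{\tilde q(t_0)}. \tag{5}$$
Since $\tilde q$ is log-concave, $\tilde G/\tilde q$ is nondecreasing and $(1-\tilde G)/\tilde q$ is nonincreasing. Let $\tilde G(t_1)=m$. Use the first inequality of (5) if $t_0\le t_1$ and the second otherwise. In both cases
$$A(r)\ge\tilde q(t_1)=p^{-1}I(m_0+pm),\qquad m_0=G(t_0-r)\in[0,1-p].$$

The function $I^{d/(d-1)}$ is nonnegative. It is concave, because its derivative at $G(t)$ is a positive constant times $\cos t$. The point $m_0+pm$ is a convex combination of $m$, with weight $p$, and a point of $[0,1]$. Thus $I(m_0+pm)\ge p^{(d-1)/d}I(m)$, and $A(r)\ge p^{-1/d}I(m)\ge I(m)/\rho$. □

The second lemma uses the level set argument of Talenti (1976).

**Lemma 5.2** *Assume (3). Let $D\subset M$ be open with smooth boundary and $\sigma(D)=G(t)<1$. Let $\nu$ be the harmonic measure of $D$ at $x\in D$. Then*
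$$\int U\,d\nu\le U(x)+\rho^2w(t)$$
*for every $U\in C^2(M)$ with $\Delta U\le1$.*

**Proof.** Let $u$ solve $\Delta u=-1$ in $D$ and $u=0$ on $\partial D$. The function $U+u$ is superharmonic in $D$, so that $\int U\,d\nu\le U(x)+u(x)$.

Put $m(c)=\sigma(u>c)$, and let $dS$ be the surface measure divided by $\mathrm{vol}(M)$. Almost every $c\in\,]0,\max u[$ is a regular value of $u$. For such $c$, by (3), the Schwarz inequality, the divergence theorem and the coarea formula,
$$\frac{I(m(c))^2}{\rho^2}\le\int_{u=c}|\nabla u|\,dS\int_{u=c}\frac{dS}{|\nabla u|}=m(c)\,(-m'(c)).$$
Since $m$ is monotone, (1) gives
$$\max u\le\rho^2\int_0^{\max u}\frac{m(c)(-m'(c))}{I(m(c))^2}\,dc\le\rho^2w(t).\qquad\square$$

**Proof of Theorem 2.3.** *The case $\beta\le1$.* Outside a null set, every $y\in M$ has a unique representation $y=\exp_x(r\xi)$. Here $\xi$ is a unit tangent vector, $0<r<b(\xi)$, and $b(\xi)\le\mathrm{diam}\,M$ is the distance to the cut point.

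Under $\sigma$, let $\mu$ be the distribution of $\xi$. Let $A_\xi$ and $H_\xi$ be the conditional density and distribution function of $r$. The density $A_\xi$ is proportional to the Jacobian of the polar coordinates. Thus $\mathrm{Ric}\ge d-1$ implies that $h=A_\xi^{1/(d-1)}$ satisfies $h''+h\le0$. This is the differential inequality in the proof of Bishop's theorem, see Chavel (2006, Chapter III). By Lemma 5.1, $T_\xi=H_\xi^{-1}\circ G$ is Lipschitz with constant $\rho$, and $T_\xi(0)=0$.

Define $\Theta=G^{-1}(H_\xi(r))$. Under $\sigma$, $\Theta$ has density $q$ and is independent of $\xi$. Thus under $f$ it has density $Fq$, where
$$F(t)=\int f\big(\exp_x(T_\xi(t)\xi)\big)\,d\mu(\xi).$$
Now $F(0)=f(x)$ and $|F(t)-F(u)|\le Q\rho^\beta|t-u|^\beta$.

*The case $\beta=2$.* A separation argument in the manner of Strassen (1965) is used. Let $\mathcal C$ be the set of probability measures $\gamma$ on $[0,\pi]\times M$ whose first marginal is $q(t)\,dt$ and which satisfy
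$$\int g(t)\,[\,U(y)-U(x)-\rho^2w(t)\,]\,d\gamma(t,y)\le0 \tag{6}$$
for all continuous $g\ge0$ with compact support in $[0,\pi[$ and all $U\in C^2(M)$ with $\Delta U\le1$. The set $\mathcal C$ is convex and weakly compact, and it contains $q(t)\,dt\otimes\delta_x$. Let us prove that some $\gamma\in\mathcal C$ has second marginal $\sigma$.

Suppose not. By the Hahn–Banach theorem there are a continuous $\psi:M\to\mathbf R$ and $\epsilon>0$ such that
$$\int\psi(y)\,d\gamma(t,y)<\int\psi\,d\sigma-\epsilon\qquad\text{for all }\gamma\in\mathcal C. \tag{7}$$
By uniform approximation, with a smaller $\epsilon$, $\psi$ may be taken smooth. By Sard's theorem there are regular values $c_0<\dots<c_{J+1}$ of $\psi$, with steps at most $\epsilon$, such that $c_0<\min\psi$ and $c_J<\max\psi<c_{J+1}$. Put
$$D_j=\{\psi<c_j\},\qquad t_j=G^{-1}(\sigma(D_j)),$$
so that $t_0=0$ and $t_{J+1}=\pi$.

For $j\le J$, let $\nu_j$ be the harmonic measure of $D_j$ at $x$ if $x\in D_j$, and let $\nu_j=\delta_x$ otherwise. In both cases $\int\psi\,d\nu_j\ge c_j$. Let $\gamma$ have first marginal $q(t)\,dt$ and conditional distribution $\nu_j$ for $t_j\le t<t_{j+1}$. By Lemma 5.2 and the monotonicity of $w$, $\gamma\in\mathcal C$. But
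$$\int\psi\,d\gamma\ge\sum_{j=0}^Jc_j\,\sigma(c_j\le\psi<c_{j+1})\ge\int\psi\,d\sigma-\epsilon,$$
which contradicts (7).

Take $\gamma\in\mathcal C$ with second marginal $\sigma$ and disintegrate it in both ways:
$$\gamma(dt,dy)=\sigma(dy)\,P(y,dt)=q(t)\,dt\;\nu_t(dy).$$
Under $f$, $\Theta$ has density $Fq$, where $F(t)=\int f\,d\nu_t$. The function $F$ is bounded, because the barriers make $f$ bounded.

Apply (6) to $U_\pm/Q$, where $U_\pm$ are the barriers corresponding to $\epsilon=1/i$, $i=1,2,\dots$. For almost every $t$ and all $i$,
$$\pm(F(t)-f(x))\le\int U_\pm\,d\nu_t\le1/i+\rho^2Qw(t).$$
Redefine $F$ to be $f(x)$ on the exceptional null set and at $t=0$. Then $F\in\mathbf Z_2(\rho^2Q)$. □

## 6 The Proofs for Section 3

Let $r_n(Q)$ be the minimax risk of estimating $F(0)$, $F\in\mathbf Z_\beta(Q)$, from $n$ independent observations with density $Fq$.

**Proof of Theorem 3.1.** **(i)** Applying Theorem 2.3 independently to each observation gives
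$$R_n(M,x,\beta,Q)\le r_n(\rho^\beta Q). \tag{8}$$

Let $F\in\mathbf Z_\beta(Q)$ and put $f(y)=F(\arccos y'\eta)$. Then $f\in\mathbf F_\beta(S_d,\eta,Q)$. For $\beta\le1$ this is clear. For $\beta=2$, choose $c>0$ with $|F-F(0)|\le Qc$. Let $\chi$ be smooth, concave and nondecreasing, with $\chi(u)=u$ for $u\le c$ and $\chi$ constant for large $u$. Then $U=Q\chi(w)$ is smooth on $S_d$, $U(\eta)=0$, $|f-f(\eta)|\le U$, and
$$\Delta U=Q\chi'(w)+Q\chi''(w)|\nabla w|^2\le Q .$$

An observation $\Theta$ from $Fq$ gives the observation $\eta\cos\Theta+\xi\sin\Theta$ from $f$, where $\xi\perp\eta$ is an independent uniform unit vector. Thus $r_n(Q)\le R_n(S_d,\eta,\beta,Q)$. Together with (8) for $M=S_d$, this gives
$$r_n(Q)=R_n(S_d,\eta,\beta,Q). \tag{9}$$
The assertion follows from (8), (9) and $\rho\le1$.

**(ii)** Since $\rho<1$ unless $M$ is the sphere, it suffices to prove that $r_n(Q')<r_n(Q)$ when $0<Q'<Q$.

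Put $w_\beta(t)=t^\beta$ for $\beta\le1$ and $w_2=w$. Every $F\in\mathbf Z_\beta(Q)$ satisfies $F\ge F(0)-Qw_\beta$. Integration over $[0,\pi/2]$ gives $F(0)\le B$, where $B=2+Qw_\beta(\pi/2)$. Thus $r=r_n(Q)$ is finite. It is positive, because the class contains two positive densities with different values at $0$.

Let $\zeta>0$. Let $T$ be an estimator with values in $[0,B]$ whose risk is at most $r+\zeta$ on $\mathbf Z_\beta(Q)$.

First let $F\in\mathbf Z_\beta(Q')$ with $F(0)\ge\sqrt r/2$. For small $h>0$ put
$$g=\tfrac12(Q-Q')\,(w_\beta(h)-w_\beta)_+,\qquad\delta=g(0),\qquad m=\int gq\le\delta G(h),$$
and let $F_z=(1-zm)F+zg$ for $|z|\le1$. When $h$ is small, uniformly in $F$, we have $F_z\ge0$ and $(1+m)Q'+(Q-Q')/2\le Q$. Then $F_z\in\mathbf Z_\beta(Q)$.

The derivative of $F_z(0)$ in $z$ is $\delta_1=\delta-mF(0)$, which lies between $\delta(1-BG(h))$ and $\delta$. The first two derivatives of the joint density of the sample have $L_1$ norms at most $2nm$ and $4n^2m^2$. Thus the risk $e(z)$ of $T$ at $F_z$ satisfies
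$$e''(z)\ge2\delta_1^2-8nB|\delta_1|m-4n^2B^2m^2 .$$
Fix $h$, independently of $F$, $T$ and $\zeta$, so small that in addition $\delta<1$ and the right hand side is at least $\delta^2$. Then
$$e(0)\le\frac{e(1)+e(-1)}2-\frac{\delta^2}2\le r+\zeta-\frac{\delta^2}2 .$$

Put $\epsilon=\delta^2/(8B^2)$ and $T'=(1-\epsilon)T$. The losses of $T$ and $T'$ differ by at most $2\epsilon B^2=\delta^2/4$. Thus the risk of $T'$ at $F$ is at most $r+\zeta-\delta^2/4$.

Secondly let $F\in\mathbf Z_\beta(Q')$ with $F(0)<\sqrt r/2$. By Minkowski's inequality, the risk of $T'$ at $F$ is at most
$$\big((1-\epsilon)\sqrt{r+\zeta}+\epsilon\sqrt r/2\big)^2 .$$
For small $\zeta$ both bounds are less than $r$. □

**Proof of Proposition 3.2.** Fix $0<\epsilon<1$ with $\epsilon^{d-1}\omega_d<V$. A thin spindle is smoothed at its tips as follows.

For $j>1/\epsilon$, let $h_j$ solve $h_j''=-k_jh_j$, $h_j(0)=0$, $h_j'(0)=1$. Here $k_j\ge1$ is smooth, constant near $0$ and equal to $1$ beyond $1/j$. By continuity, the size of $k_j-1$ can be chosen so that $h_j'>0$ on $[0,1/j]$ and $h_j^2+h_j'^2=\epsilon^2$ at $1/j$. Reflect $h_j$ at its first maximum.

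The metric $dr^2+h_j(r)^2g_{S_{d-1}}$ defines a smooth closed manifold $M_j$. Its sectional curvatures are at least one, because $k_j\ge1$ and $h_j^2+h_j'^2\le1$. When $j\to\infty$, $h_j\to\epsilon\sin$. Thus $\mathrm{vol}(M_j)\to\epsilon^{d-1}\omega_d$, and the density $q_j$ of the distance $r$ from the pole $x_j$ tends to $q$ in $L_1$.

The class $\mathbf Z_\beta(Q)$ is uniformly bounded, so that $m_j=\int Fq_j\to1$ uniformly over it. The function
$$f=1+\frac{F(r)-m_j}{\max(1,m_j)}$$
belongs to $\mathbf F_\beta(M_j,Q)$. Uniformly in $F$, $f(x_j)\to F(0)$ and the distribution of $r$ under $f$ tends to $Fq$ in total variation. The distances are sufficient for this family, the estimators may be taken uniformly bounded, and $n$ is fixed. Thus $\liminf_jR_n(M_j,x_j,\beta,Q)\ge r_n(Q)$. The assertion follows from (9) and Theorem 3.1. □

**Proof of Corollary 3.3.** Consider the pairs $(x,\gamma)$ for which $\gamma$ has marginals $q(t)\,dt$ and $\sigma$ and satisfies (6). They form a compact set with a nonempty section at every $x$. Thus $\gamma=\gamma_x$ can be chosen as a Borel function of $x$.

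Let $K(x,y)$ be a jointly measurable version of $\int k(t)P_x(y,dt)$. With $F$ as in Theorem 2.3, $\mathrm E\hat f_n(x)=\int kFq$, and by Jensen's inequality $\mathrm{Var}\,\hat f_n(x)\le n^{-1}\int k^2Fq$. Use $|F-f(x)|\le Qw$ and integrate over $x$. □

## 7 The Proofs for Section 4

**Proof of Theorem 4.1.** Two known results are used.

(a) A smooth metric of curvature greater than one on the 2-sphere is induced by an embedding as a smooth strictly convex surface in $S_3$ (Pogorelov 1973).

(b) Started from such a surface, the outward flow whose speed is the reciprocal of the mean curvature stays smooth and strictly convex up to a finite time. At that time the surfaces converge to an equator, as graphs in $C^1$ (Gerhardt 2015, Makowski and Scheuer 2016).

Suppose first that $M$ is simply connected with curvature greater than one, and let $M_t$ be the flow. The time derivative of the induced metric is $2A/\mathrm{tr}A$, where $A$ is the second fundamental form. This is positive definite and has trace $2$. Thus the metric increases and the area element is multiplied by $e^t$. The inverse of the flow map, from $M_t$ to $M$, is therefore 1-Lipschitz and preserves normalized area.

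Compose it with the graph map from the equator to $M_t$, whose Lipschitz constant and Jacobian tend to one. The Arzelà–Ascoli theorem gives a 1-Lipschitz map $T:S_2\to M$ which carries $\sigma_{S_2}$ to $\sigma_M$. For general $M\in\mathcal M_2$, apply this to the universal cover with its metric multiplied by $1-\epsilon$, project to $M$, and let $\epsilon\to0$ along a subsequence.

Given $X_i$, draw $Y_i$ from the conditional distribution of $\sigma_{S_2}$ given $T=X_i$. Then $Y_i$ has density $f\circ T\in\mathbf F_\beta(S_2,Q)$. If $\hat g$ is an estimator based on $Y_1,\dots,Y_n$, let $\hat f\circ T$ be the conditional expectation of $\hat g$ given $T$ under $\sigma_{S_2}$. Then $\|\hat f-f\|_p\le\|\hat g-f\circ T\|_p$. □

**Proof of Lemma 4.2.** Let $b_d$ be the volume of the Euclidean unit ball and put
$$v(x,r)=\frac{b_dr^d}{\sigma(B(x,r))}.$$
By the Bishop–Gromov inequality, $v$ is nondecreasing in $r$, and $\mathrm{vol}(M)\le v(x,r)\le b_d\pi^d$ for $r\le\pi$. Since $\mathrm{Ric}\ge0$, the bounds of Li and Yau (1986) and Cheeger and Yau (1981) give
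$$p_t(x,x)\le Ct^{-d/2}v(x,\sqrt t),\qquad p_t(x,y)\ge\frac{\mathrm{vol}(M)}{(4\pi t)^{d/2}}\,e^{-\mathrm{dist}(x,y)^2/(4t)}. \tag{10}$$

**(i)** This follows from (10), because $p_t(x,y)^2\le p_t(x,x)p_t(y,y)$ and $N(x,\lambda)\le e\,p_{1/\lambda}(x,x)$.

**(ii)** It suffices to consider sequences $M_j\in\mathcal M_d$ and $\Lambda_j\to\infty$, and subsequences may be taken. Thus assume that $\mathrm{vol}(M_j)\to V$ and that $(M_j,\sigma_j)$ converges in the measured Gromov–Hausdorff sense to a compact space $(X,m)$. Define $v$ on $X$ with the measure $m$ and open balls. It is still bounded and nondecreasing in $r$.

The following facts are due to Cheeger and Colding (1997, Theorems 2.1, 3.1 and 5.9). If $V>0$, then $m=\mathcal H^d/V$ and $\mathcal H^d(B(x,r))\sim b_dr^d$ as $r\to0$ for almost every $x$. If $V=0$, then $\mathcal H^d(X)=0$.

In the latter case the upper $d$-density of $m$ is infinite $m$-almost everywhere (Ambrosio and Tilli 2004, Theorem 2.4.3). Thus in both cases $v(x,r)\downarrow V$ for $m$-almost every $x$, when $r\downarrow0$.

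If $x_j\to x$, then $\liminf\sigma_j(B(x_j,r))\ge m(B(x,r))$. By monotonicity and Fatou's lemma, for every fixed $r$,
$$\limsup_j\int v(x,\Lambda_j^{-1/4})\,d\sigma_j(x)\le\int v(x,r)\,dm(x).$$
Let $r\to0$ and recall that $v\ge\mathrm{vol}(M_j)$ on $M_j$. It follows that there are sets $E_j\subset M_j$ with $\sigma_j(E_j)\to1$, on which $v(x,\Lambda_j^{-1/4})\to V$ uniformly.

Let $x_j\in E_j$, $u>0$ and $t=u/\Lambda_j$. Let us prove that
$$(4\pi t)^{d/2}p_t(x_j,x_j)\to V. \tag{11}$$
If $V=0$, this follows from the first bound of (10).

If $V>0$, then $\mathrm{vol}\,B(x_j,r)/(b_dr^d)\to1$ uniformly for $r\le\Lambda_j^{-1/4}$, and the ratio is at most one for all $r$. Let $g$ be the lower bound in (10) for $p=p_{t/2}(x_j,\cdot)$. Then $\int g\,d\sigma_j\to1$ and $(4\pi t)^{d/2}\int g^2d\sigma_j\to V$. Since $\int p\,d\sigma_j=1$, part (i) gives
$$0\le\int(p^2-g^2)\,d\sigma_j\le2\|p\|_\infty\int(p-g)\,d\sigma_j=o(t^{-d/2}).$$
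Now (11) follows, because $p_t(x_j,x_j)=\int p^2d\sigma_j$.

By (11), the Laplace–Stieltjes transforms of the functions $y\mapsto\Lambda_j^{-d/2}N(x_j,\Lambda_jy)$ converge to that of $c_dVy^{d/2}$. By the continuity theorem, $\Lambda_j^{-d/2}N(x_j,\Lambda_j)\to c_dV$. The points $x_j\in E_j$ were arbitrary, so that the convergence is uniform on $E_j$. The complement of $E_j$ is handled by (i). □

**Proof of Theorem 4.3.** Let $M_n\in\mathcal M_d$ be arbitrary. Along a subsequence, $\mathrm{vol}(M_n)\to V$. It suffices to prove that $n^a\,\mathrm{MISE}_n(M_n,s,Q)\to C^*V^a$ along this subsequence. The last assertion of the theorem then follows from $\mathrm{vol}(M)\le\omega_d$.

Let $\Lambda=\Lambda_n\to\infty$ and $y_k=(\lambda_k/\Lambda)^{1/2}$. Let $g$ be one of the bounded, piecewise monotone functions on $[0,1]$ used below. Lemma 4.2, partial integration and dominated convergence give
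$$\Big\|\Lambda^{-d/2}\sum_{y_k\le1}g(y_k)\varphi_k^2-c_dV\int_0^1g(y)\,d(y^d)\Big\|_2\to0. \tag{12}$$
For $g=1-y^s$ and $g=y^s(1-y^s)$ the integrals are
$$i_1=\frac s{s+d},\qquad i_2=\frac{sd}{(s+d)(2s+d)},$$
and for $g=(1-y^s)^2$ the integral is $i_1-i_2$.

*Upper bound.* Put $\hat\theta_k=n^{-1}\sum_i\varphi_k(X_i)$ and $\hat f=1+\sum_{k\ge1}(1-y_k^s)_+\hat\theta_k\varphi_k$. By Lichnerowicz's inequality $\lambda_1\ge d$, so that $\|f\|_2^2\le1+Q^2d^{-s}$. By (12), uniformly in $f\in\mathbf W_s(M_n,Q)$,
$$\mathrm E\|\hat f-f\|_2^2\le\frac{Q^2}{\Lambda^{s}}+\frac1n\int f\sum_k(1-y_k^s)_+^2\varphi_k^2\,d\sigma=\frac{Q^2}{\Lambda^{s}}+\frac{\Lambda^{d/2}}n\big(c_dV(i_1-i_2)+o(1)\big).$$
If $V=0$, take $\Lambda=An^{2/(2s+d)}$ with $A$ arbitrarily large, and the proof is complete. If $V>0$, define $\Lambda$ by
$$Q^2\Lambda^{-s}=n^{-1}c_dVi_2\Lambda^{d/2}. \tag{13}$$
The bound is then asymptotic to $n^{-1}c_dVi_1\Lambda^{d/2}=C^*V^an^{-a}$.

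*Lower bound.* Let $V>0$, let $\Lambda$ be given by (13), and fix $0<\epsilon<1/2$. Let $\xi_k$ be independent and identically distributed with mean zero and variance one. Their density is chosen to have compact support, a Lipschitz square root and Fisher information at most $1+\epsilon$. For the indices with $\epsilon<y_k<1$ put
$$\tau_k^2=\frac{1-\epsilon}n(y_k^{-s}-1),\qquad\theta_k=\tau_k\xi_k,\qquad u=\sum\theta_k\varphi_k .$$

By (12) and (13), $\mathrm E\sum\lambda_k^s\theta_k^2\le(1-\epsilon)Q^2+o(1)$. The sum has $O(\Lambda^{d/2})$ independent terms, each of size $O(\Lambda^{-d/2})$. By Hoeffding's inequality, it exceeds $(1-\epsilon/2)Q^2$ with a probability which tends to zero faster than any power of $n$.

The same is true of the probability that $\|u\|_\infty>\epsilon/2$. To see this, put $\tilde u=\sum e^{\lambda_k/\Lambda}\theta_k\varphi_k$, so that $u=\int p_{1/\Lambda}(\cdot,y)\tilde u(y)\,d\sigma(y)$. By Jensen's inequality, Lemma 4.2 (i) and Khinchin's inequality, for every $m\ge2$,
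$$\mathrm E\|u\|_\infty^m\le C\Lambda^{d/2}\,\mathrm E\|\tilde u\|_m^m\le C_{m,\epsilon}\,\Lambda^{d/2}\big(\Lambda^{d/2}/n\big)^{m/2},$$
and $\Lambda^{d/2}/n=O(n^{-a})$.

Let $\chi_0:[0,\infty[\to[0,1]$ be Lipschitz, equal to one on $[0,1-\epsilon/4]$ and zero on $[1,\infty[$. Put
$$\chi(\theta)=\chi_0\big(\|u\|_\infty/\epsilon\big)\,\chi_0\Big(\big(\textstyle\sum\lambda_k^s\theta_k^2\big)^{1/2}/Q\Big).$$
Let $\psi_0^2$ be the Lebesgue density of $\theta$. Take as the prior density $\psi^2$, where $\psi$ is proportional to $\chi\psi_0$. On its support, $f=1+u$ belongs to $\mathbf W_s(M_n,Q)$ and $f\ge1-\epsilon$.

The partial derivatives of $\chi$ are bounded by a power of $n$ and vanish almost everywhere on $\{\chi=1\}$. By the preceding probability bounds, uniformly in $k$,
$$4\int(\partial_k\psi)^2\le(1+\epsilon+o(1))\,\tau_k^{-2}.$$
The Fisher information of the sample about $\theta_k$ is $n\int\varphi_k^2/f\,d\sigma\le n/(1-\epsilon)$.

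By the van Trees inequality (Gill and Levit 1995), the Bayes mean squared error of any estimator of $\theta_k$ is at least the reciprocal of the sum of these two bounds. Summing over $k$ gives
$$\mathrm{MISE}_n(M_n,s,Q)\ge\frac{1-\epsilon}{1+\epsilon+o(1)}\cdot\frac1n\sum_{\epsilon<y_k<1}(1-y_k^s).$$
Apply (12) and let $\epsilon\to0$. □

**Proof of Proposition 4.4.** On $S_4$ the first positive eigenvalue is $4$, with multiplicity $5$, and the next is $10$. The squares of the five eigenfunctions sum to $5$. The projection estimator on the constants and these eigenfunctions has risk at most
$$\frac5n+\frac{Q_n^2}{10^s}=\frac{5.5}n .$$

On $M$ we have $\mathrm{Ric}=3$, and the first positive eigenvalue is $6$, with multiplicity $6$. Let $6^{s+1}b^2=Q_n^2$. The functions $1+\sum_{k=1}^6\theta_k\varphi_k$ with $|\theta_k|\le b$ tend uniformly to one, and they belong to $\mathbf W_s(M,Q_n)$ for large $n$.

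Give the $\theta_k$ independent prior densities $b^{-1}\cos^2(\pi\theta/(2b))$ on $[-b,b]$. Each has Fisher information
$$\frac{\pi^2}{b^2}=12\pi^2(3/5)^sn<0.06\,n .$$
The van Trees inequality gives $\mathrm{MISE}_n(M,s,Q_n)\ge6/((1.06+o(1))n)$, which exceeds $5.5/n$ for large $n$. □
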